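# FrozenTA: Deterministic Multi-Modal Certificates for Quantized Flows from Polylogarithmically Many Smoothing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

CertTA (Yan et al., USENIX Security 2025) certifies traffic classifiers against packet insertion, deletion, substitution, padding and delay by voting over random smoothing samples. Its certificate is statistical and needs fresh samples for every query. Freezing the random seeds gives a deterministic classifier. Its certificate must then hold on exponentially many flows, including those chosen by an adversary who knows the seeds.

We bound the number of samples this takes. Consider flows of $\Theta(n)$ packets with $q$ possible packet values, integer lengths and times, and fixed selection rate and noise scales. Our sampler, FrozenTA, has exactly CertTA's output distribution. With high probability, $O(\log^2 n\log(nq))$ frozen seeds give a multi-modal certificate, linear in the vote margin, that is valid for all such flows and all base classifiers at once. Standard consistent sampling can require $\Theta(n\log q)$ seeds. We also show that every sampler with independent seeds needs $\Omega(\log n)$ of them. Selecting packets by position alone, as CertTA does, needs $2^{\Omega(n)}$ when packets can be pairwise distinguishable. These bounds count calls to the base classifier, and we do not claim an efficient sampler.

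## 1 Introduction

Randomized smoothing [2] turns a base classifier into a robust one by letting it vote on random perturbations of its input. CertTA [1] adapts this method to network flows. A smoothing sample keeps $d$ uniformly chosen packets in order and adds Exponential noise to their lengths and inter-arrival times. The reported system draws 1000 samples per flow and issues certificates at confidence 0.999.

A deterministic vote would give reproducible decisions with no per-query error. Its certificate follows from one property: *every* small change to *every* flow alters only a small fraction of the samples. We ask how few samples can have this property while keeping CertTA's distribution, on which the base classifier was trained.

Insertions make the question difficult. If a seed fixes the selected positions, one inserted packet shifts all later packets and can alter nearly every sample. If a seed selects packets by hashing their values, equal packets are kept or dropped together, which changes the distribution. Consistent sampling of the whole flow avoids both problems, but lets the adversary search exponentially many flows for one on which all seeds fail.

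Our approach limits what that search can find. We cut each flow at the occurrences of dictionary words and sample the pieces independently. A short, fixed list of dictionaries has the following property for every edit of every flow. Most of them leave the cuts undisturbed and confine the edit to a highly compressible piece. The effect of an edit then has a description of polylogarithmic length, and a union bound over descriptions replaces the union bound over flows.

**Contributions.** For a fixed selection rate and fixed noise scales, we prove the following.

(i) Polylogarithmically many samples suffice. For quantized packets, $O(\log^2 n\log(nq))$ independent seeds give a certificate against all five perturbation types (Theorem 2). The method applies to every discrete smoothing channel that treats packets independently (Theorem 1).

(ii) Logarithmically many are necessary. This holds for every sampler with independent seeds, even with two packet values (Theorem 3).

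(iii) The standard approaches need far more. Over polynomially large packet alphabets, position-based selection that is spread over the flow needs exponentially many samples (Theorem 4). Whole-flow consistent sampling needs at least linearly many, as does approximating the ideal smoothed classifier on all flows (Propositions 1 and 2).

## 2 Problem Space and Motivation

**Statistical Certificates for Sequences.** RS-Del [3] and AdaptDel [4] certify edit distance through random deletion. CertTA handles additive perturbations as well. All three estimate class probabilities by Monte Carlo sampling.

**Deterministic Certificates.** Levine and Feizi derandomize $\ell_1$ smoothing on quantized vectors of fixed length [5], which excludes insertions. Hash partitions [6, 7] tolerate insertions but put equal items in the same part. On a sequence of packet directions, each part is therefore empty, constant or the whole flow. DRSM [8] votes over contiguous windows, so each sample sees one part of the input. LipsLev [9] certifies edit distance for a particular convolutional architecture. None of these preserves the distribution of a random subsequence.

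Table 1: Frozen samples needed for CertTA's distribution, with fixed parameters and a sufficiently large $q=\mathrm{poly}(n)$.

| Sampler | Number of samples | Source |
|---|---|---|
| Selection by position | $2^{\Omega(n)}$ | Theorem 4 |
| Whole-flow consistent sampling | $\Theta(n\log n)$ | [10–12], Proposition 1 |
| FrozenTA | $O(\log^3 n)$ | Theorem 2 |
| Any sampler with independent seeds | $\Omega(\log n)$ | Theorem 3 |

**Assumptions and Threat Model.** A packet has a tag, an integer length and an integer inter-arrival time. The tag holds whatever the noise does not touch, such as the direction. Packets come from a finite set $\Sigma$ of size $q\ge2$. Flows have at most $n\geq 2$ packets.

We write $\psi(x)$ for CertTA's distribution on the flow $x$. It selects a uniform $d$-subset of the packets and adds independent Exponential noises of means $\beta_l$ and $\beta_t$ to their lengths and times. As in Theorem 1 of [1], the original and the perturbed flow use the same $d$.

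The adversary pads and delays packets by non-negative integers $\delta_i^l,\delta_i^t$, and inserts, deletes and substitutes packets. Let $c(x,\tilde x)$ be the least value of

$$n^{\rm ins}+n^{\rm del}+2n^{\rm sub}+2\sum_i\Big(\frac{\delta_i^l}{\beta_l}+\frac{\delta_i^t}{\beta_t}\Big)$$

over the perturbations that turn $x$ into $\tilde x$. The adversary knows the base classifier and all seeds.

**Design Goal.** An *implementation* of $\psi$ is a map $\phi_\omega$ with a random seed $\omega$, such that $\phi_\omega(x)\sim\psi(x)$ for every $x$. Draw independent seeds $\omega_1,\dots,\omega_N$ once. For a base classifier $f$, let $\hat p_y(x)$ be the fraction of indices $j$ with $f(\phi_{\omega_j}(x))=y$. The frozen classifier $\hat g$ returns the class with most votes. On a flow chosen independently of the seeds, this vote has exactly the law of CertTA's $N$-sample vote.

Define

$$\Delta(x,x')=\frac1N\,\#\{j:\phi_{\omega_j}(x)\ne\phi_{\omega_j}(x')\}.$$

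This quantity satisfies the triangle inequality, and $|\hat p_y(x)-\hat p_y(x')|\le\Delta(x,x')$ for every $f$. Our goal is to bound $\Delta$ for all pairs of flows with $N$ small.

## 3 Workflow of FrozenTA

FrozenTA fixes dictionaries $D_1,\dots,D_G$, each a set of packet strings. Given a seed and a flow, it proceeds in four steps. (i) It picks one dictionary and cuts the flow wherever a word of that dictionary ends. (ii) It thins and perturbs each piece by consistent sampling, with independent randomness for different piece indices. (iii) It concatenates the results, which keeps slightly more than $d$ packets on average. (iv) It keeps exactly $d$ of them. The base classifier votes on the $N$ samples, and the vote margin determines the certified region.

## 4 Robustness Certification by FrozenTA

We recall consistent sampling in § 4.1, construct the dictionaries in § 4.2, and derive the certificate in § 4.3. Substrings are always contiguous.

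### 4.1 Preliminary of Consistent Sampling

Let $E=(E_z)$ be independent unit Exponential variables indexed by a countable set. For a distribution $P$ on that set, let $\mathrm{race}_E(P)$ be the $z$ that minimizes $E_z/P(z)$. The minimizer is almost surely unique and has law $P$. This coupling and its collision probability are known [10, 11]. We include the form we need.

**Lemma 1.** *If $Q\ge\lambda P$ pointwise, then $\mathrm{race}_E(P)\neq\mathrm{race}_E(Q)$ with probability at most $1-\lambda$. For arbitrary $P$ and $Q$, this probability is at most $2\,\mathrm{TV}(P,Q)$.*

*Proof.* Assume $\lambda>0$ and $P(z)>0$. Put $M_{z'}=\max\{P(z')/P(z),\,Q(z')/Q(z)\}$. Both races return $z$ when $E_{z'}>M_{z'}E_z$ for all $z'\ne z$. This has probability $1/\sum_{z'}M_{z'}$, where the sum includes $z'=z$. Since $M_{z'}\le Q(z')/(\lambda P(z))$, the probability is at least $\lambda P(z)$. Summing over $z$ proves the first claim.

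For the second, let $\tau=\mathrm{TV}(P,Q)<1$ and $R=\min(P,Q)/(1-\tau)$. Both $P$ and $Q$ are at least $(1-\tau)R$, so we apply the first claim twice. □

### 4.2 Cutting Mechanism

We measure the complexity of a string $u$ by

$$\Phi(u)=\sum_{s}\frac1{|s|^2},$$

where $s$ ranges over the *distinct* nonempty substrings of $u$. Let $h=1+\ln n$ and fix $K\ge h$. A string of length at most $n$ is *simple* if $\Phi(u)\le K$. Substrings of simple strings are simple.

Simple strings can be long, but there are few of them. The proof uses the Lempel–Ziv factorization [15], whose connection to substring counts is due to Raskhodnikova et al. [16].

**Lemma 2.** *There are at most $(nq)^{6K}$ simple strings.*

*Proof.* Let $u$ be simple and of length $m\geq1$. Split it from left to right into phrases. Each phrase is the shortest prefix of the remainder that has no occurrence starting earlier in $u$. If there is no such prefix, the remainder is the last phrase.

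Let phrase $j\le z$ occupy $[a_j,a_{j+1})$, and let $\ell_j$ be its length. Note that $\ell_1=1$. For $j<z$, consider the intervals $[a,b)$ with

$$1\le a\le a_j,\qquad a_{j+1}\le b<a_{j+2}.$$

Each contains phrase $j$, so it is the leftmost occurrence of its content. These intervals are distinct over all $j$, and hence spell distinct strings. For fixed $b$,

$$\sum_{a=1}^{a_j}\frac1{(b-a)^2}\ge\frac1{b-a_j}-\frac1b.$$

Summing over $b$ and $j$, and then using the AM–GM inequality, we obtain

$$\Phi(u)\ge\sum_{j<z}\ln\frac{\ell_j+\ell_{j+1}}{\ell_j}-\ln m\ge(z-1)\ln2+\frac12\ln\frac{\ell_z}{\ell_1}-\ln m.$$

Therefore $z\le1+(K+\ln n)/\ln2\le3K$.

A phrase without its last packet is either empty or has an earlier occurrence. The start of that occurrence, the phrase length and the last packet allow decoding from left to right. Thus there are at most $(n^2q+1)^{3K}\le(nq)^{6K}$ simple strings. □

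A *dictionary* is a set of nonempty simple strings. It cuts a flow after every position at which an occurrence of one of its words ends. With $T-1$ cuts we obtain $T$ pieces, the last of which may be empty.

An *edit* is a pair of flows written as $x=vaw$ and $x'=va'w$, where each of $a,a'$ is a packet or the empty string. Let $v^*$ be the longest simple suffix of $v$, and $w^*$ the longest simple prefix of $w$. We call $(v^*,a,a',w^*)$ the *context* of the edit. By Lemma 2, the set $\mathcal C$ of contexts satisfies

$$\ln|\mathcal C|\le12K\ln(nq)+2\ln(q+1)\le14K\ln(nq).\tag{1}$$

**Lemma 3.** *Let $0<\eta\le1/4$ and $K=2+8h\ln(8/\eta)/\eta$. There is a list of*

$$G=O\big(\eta^{-2}\ln(1/\eta)\ln n\ln(nq)\big)$$

*dictionaries in which, for every context, at least $(1-\eta)G$ are good in the following sense. For every edit $(vaw,va'w)$ with that context, a good dictionary cuts the two flows into equally many pieces. The pieces agree at all indices but one. At that index they are $v_0aw_0$ and $v_0a'w_0$, where $v_0$ is a suffix of $v^*$ and $w_0$ is a prefix of $w^*$.*

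*Proof.* Call an occurrence *exposed* if it lies neither wholly to the left nor wholly to the right of the edited place. We declare $D$ good for a context if both conditions below hold.

(a) No word of $D$ has an exposed occurrence in $v^*aw^*$ or in $v^*a'w^*$.

(b) Each of $v^*,w^*$ whose complexity exceeds $K-2$ contains a word of $D$.

We first verify the stated property. Consider an exposed occurrence of a simple word in $x$ or $x'$. Its part in $v$ is a simple suffix of $v$, and its part in $w$ is a simple prefix of $w$. The occurrence thus lies within the context, so by (a) the word is not in $D$.

All cuts therefore come from occurrences inside $v$ or inside $w$, and they are the same in both flows. Only one piece can differ. It runs from the last cut in $v$ to the first cut in $w$, with an end of the flow replacing a missing cut.

If $v^*=v$, then $v_0$ is a suffix of $v^*$. Otherwise, extending $v^*$ by one packet makes it non-simple. The extension adds at most one substring of each length, so it increases $\Phi$ by less than 2. Hence $\Phi(v^*)>K-2$, and (b) places a cut after some packet of $v^*$. Again $v_0$ is a suffix of $v^*$. The same argument shows that $w_0$ is a prefix of $w^*$.

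We now construct the list. Let $\theta=\eta/(8h)$, and include each nonempty simple string $s$ in $D$ independently with probability $\theta/|s|^2$. Each of the two strings in (a) has at most $k$ exposed occurrences of length $k$. Thus

$$\mathbb P[\text{(a) fails}]\le2\theta\sum_{k\le n}\frac1k\le\frac\eta4.$$

All substrings of $v^*$ and $w^*$ are simple, so

$$\mathbb P[\text{(b) fails}]\le2e^{-\theta(K-2)}=\frac\eta4.$$

Draw $G$ independent dictionaries. By the Chernoff bound, more than $\eta G$ fail on a given context with probability at most $e^{-\eta G/6}$. For $G=\lceil6(1+\ln|\mathcal C|)/\eta\rceil$, some list therefore works for every context. Equation (1) gives its size. □

### 4.3 Robustness Region Derivation

A *packetwise channel* $\chi$ replaces each packet $a$ independently by a random finite string over a countable alphabet, and concatenates the results. We write $\chi(x)$ for the output law. The empty string is mapped to itself.

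For $a,a'$ as in an edit, let $\lambda$ be the largest number such that one of $\chi(a),\chi(a')$ is pointwise at least $\lambda$ times the other. Define

$$\kappa(a,a')=\min\{1-\lambda,\;2\,\mathrm{TV}(\chi(a),\chi(a'))\}.$$

Below, $C$ and $C'$ are absolute constants.

**Theorem 1.** *Let $\chi$ be a packetwise channel and let $\varepsilon,\alpha\in(0,1/2]$. There is an implementation of $\chi$ such that, if*

$$N\ge C\big(\varepsilon^{-4}\ln(1/\varepsilon)\ln^2n\,\ln(nq)+\varepsilon^{-2}\ln(1/\alpha)\big),$$

*then with probability at least $1-\alpha$ over the seeds, all edits satisfy*

$$\Delta(vaw,va'w)\le\kappa(a,a')+\varepsilon.$$

*Proof.* Fix the dictionaries of Lemma 3 with $\eta=\varepsilon/2$. A seed consists of a uniform index $r\in[G]$ and independent Exponential tables $E^{(1)},\dots,E^{(n+1)}$. If $D_r$ cuts $x$ into $u_1,\dots,u_T$, define

$$\phi_\omega(x)=\mathrm{race}_{E^{(1)}}(\chi(u_1))\cdots\mathrm{race}_{E^{(T)}}(\chi(u_T)).$$

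Given $r$, the factors are independent with laws $\chi(u_i)$. Hence $\phi_\omega(x)\sim\chi(x)$.

The *profile* of an edit consists of its context and three numbers for each good dictionary $D_r$. These are the index $i_r$ of the edited piece and the lengths of its parts $v_0$ and $w_0$. There are at most $|\mathcal C|(n+1)^{3G}$ profiles.

A profile determines an event $B$ on a single seed: either $D_r$ is not good, or

$$\mathrm{race}_{E^{(i_r)}}(\chi(v_0aw_0))\ne\mathrm{race}_{E^{(i_r)}}(\chi(v_0a'w_0)).$$

Outside $B$, Lemma 3 gives $\phi_\omega(x)=\phi_\omega(x')$ for *every* edit with this profile.

Concatenating independent strings on both sides preserves pointwise domination and does not increase total variation. Lemma 1 therefore gives $\mathbb P(B)\le\eta+\kappa(a,a')$.

By Hoeffding's inequality [17], the fraction of seeds in $B$ exceeds $\mathbb P(B)+\eta$ with probability at most $e^{-2\eta^2N}$. A union bound over profiles succeeds when

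$$2\eta^2N\ge\ln|\mathcal C|+3G\ln(n+1)+\ln(1/\alpha).$$

Substituting the bounds on $|\mathcal C|$ and $G$ completes the proof. □

Theorem 1 applies directly to RS-Del. CertTA is not packetwise, because it selects exactly $d$ packets. We reduce it to a packetwise channel with a slightly higher selection rate.

**Theorem 2.** *Let $1\le d\le n_0\le n$, $\zeta\in(0,1]$ and $\alpha\in(0,1/2]$. Put*

$$\rho=d/n_0,\qquad\beta=\max\{1,\beta_l,\beta_t\},\qquad\varepsilon=\frac{\zeta\rho}{4\beta},$$

*and assume $n_0\ge\varepsilon^{-2}\ln(e/\varepsilon)$. There is an implementation of $\psi$ on flows of $n_0$ to $n$ packets such that, if*

$$N\ge C'\big(\varepsilon^{-4}\ln(1/\varepsilon)\ln^2n\,\ln(nq)+\varepsilon^{-3}\ln(1/\alpha)\big),$$

*then with probability at least $1-\alpha$ over the seeds, all such flows $x,\tilde x$ satisfy*

$$\Delta(x,\tilde x)\le(1+\zeta)\,\rho\,c(x,\tilde x).\tag{2}$$

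*For these seeds and every base classifier, $\hat g(\tilde x)=\hat g(x)=y_A$ whenever*

$$c(x,\tilde x)<\frac{\hat p_{y_A}(x)-1/2}{(1+\zeta)\rho}.\tag{3}$$

*Proof.* Let $\rho'=\min\{1,\rho+\varepsilon\}$. Let $\chi$ keep each packet with probability $\rho'$ and add to it the integer parts of its two Exponential noises. Implement $\chi$ by Theorem 1, with error $\varepsilon$ and failure probability $\alpha/2$.

Extend each seed by the following independent data:

- a uniform $d$-subset of $[k]$, for every $d\le k\le n$;
- the fractional parts of $d$ pairs of Exponential noises of means $\beta_l,\beta_t$;
- a fallback sample from $\psi(x)$, for every flow $x$ of $n_0$ to $n$ packets.

If the $\chi$-sample has $k\ge d$ packets, keep the chosen subset and add the fractional parts. Otherwise, return the fallback.

Conditioned on keeping $k$ packets, $\chi$ keeps a uniform $k$-subset. Also, the integer and fractional parts of an Exponential variable are independent. The output therefore has law $\psi(x)$ conditionally on every $k$.

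We next bound the use of fallbacks on all flows. On a flow of length $m\ge n_0$, one seed falls back with probability $\pi\le e^{-2\varepsilon^2m}$, by Hoeffding's inequality. With $b=\lceil\varepsilon N\rceil$, at least $b$ seeds fall back with probability at most

$$\binom Nb\pi^b\le(e\pi/\varepsilon)^b\le e^{-\varepsilon^3mN}.$$

The last step uses the assumption on $n_0$. Summing over flows gives $\sum_{m\ge1}(qe^{-\varepsilon^3N})^m\le\alpha/2$, since $N\ge\varepsilon^{-3}\ln(4q/\alpha)$. We may thus assume that Theorem 1's conclusion holds and that no flow has more than $\varepsilon N$ fallbacks.

It remains to bound $\kappa$ for each perturbation type.

- For insertion or deletion, $\chi(a)$ is empty with probability $1-\rho'$, so $\kappa\le\rho'$.
- For substitution, the total variation is at most $\rho'$, so $\kappa\le2\rho'$.
- For padding and delaying one packet, the total variation is $\rho'(1-e^{-\delta^l/\beta_l-\delta^t/\beta_t})$. Hence $\kappa\le2\rho'(\delta^l/\beta_l+\delta^t/\beta_t)$.

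In each case, $\kappa$ is at most $\rho'$ times the cost of the edit. Every nontrivial edit costs at least $1/\beta$.

Let $x\ne\tilde x$ and $c=c(x,\tilde x)$. Pass from $x$ to $\tilde x$ by edits of total cost at most $c$, with deletions first so that lengths stay at most $n$. There are at most $\beta c$ edits, and $\beta c\ge1$. Apply the triangle inequality to the $\chi$-samples and add the fallbacks of the two endpoints:

$$\Delta(x,\tilde x)\le\rho'c+\varepsilon\beta c+2\varepsilon\le(\rho+4\varepsilon\beta)c=(1+\zeta)\rho c.$$

This is (2). Under (3), it gives $\hat p_{y_A}(\tilde x)>1/2$. □

The coefficient of insertions in (2) is essentially optimal. A packet with a new tag, inserted into a flow of length $n_0$, appears in an expected fraction $d/(n_0+1)$ of the samples.

## 5 Lower Bounds

In this section, packets differ only in their tags. For statements about $\psi$, we fix $\rho\in(0,1)$, use $d=\lceil\rho m\rceil$ for flows of length $m$ and $m\pm1$, and let $m\to\infty$.

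### 5.1 Arbitrary Implementations

**Theorem 3.** *Suppose there are two tags. Take any implementation of $\psi$ with $N\le\ln m/(5\ln(1/\rho))$ independent seeds. With probability $1-o(1)$, some base classifier gives opposite unanimous votes on two flows that differ by one insertion.*

*Proof.* Let $k=\lfloor m^{1/4}\rfloor$ and $L=\lfloor m^{3/4}\rfloor$. Let $x$ have length $m$, with tag 1 at positions $L,2L,\dots,kL$ and tag 0 elsewhere. Obtain $x^{(i)}$ by deleting the $i$-th 1. Say that a sample *shows* $i$ if it has a 1 at a position within $\rho L/3$ of $\rho iL$.

Apply Hoeffding's inequality for sampling without replacement [17] to any of these flows. Except with probability $e^{-\Omega(\sqrt m)}$, the number of selected packets in every prefix is within $\rho L/4$ of its mean. In that case, the sample shows $i$ exactly when the $i$-th 1 of $x$ is present and selected. By a union bound, with probability $1-o(1)$ no sample of any $x^{(i)}$ shows $i$.

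The samples of $x$ have the joint law produced by $N$ independent uniform $d$-subsets. Let $Y_i$ indicate that all these subsets contain the $i$-th 1. Then $\mathbb EY_i\ge\rho^N\ge m^{-1/5}$, and distinct $Y_i$ have non-positive covariance. Chebyshev's inequality gives

$$\mathbb P\Big[\sum_iY_i=0\Big]\le m^{1/5}/k=o(1).$$

So with probability $1-o(1)$, some $i$ is shown by all samples of $x$ and by none of $x^{(i)}$. The required classifier tests whether a sample shows $i$. □

### 5.2 Selection by Position

A *positional ensemble* assigns to each length $m$ a distribution $\mu_m$ on at most $N$ subsets of $[m]$. It takes a weighted vote over the corresponding subsequences, after any noise that preserves tags. The subsets and weights may be designed jointly.

A subset of size $k$ divides the $m+1$ insertion slots into $k+1$ nonempty *gaps*. The next theorem applies when most slots lie in short gaps.

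**Theorem 4.** *Suppose there are $m+1$ tags, and let $\gamma\in(0,1)$. Suppose that, for $S\sim\mu_m$, a uniform slot lies in a gap of more than $L$ slots with probability at most $\gamma/2$. If no single insertion changes a vote share of any base classifier by more than $1-\gamma$, then*

$$N\ge2^{\gamma(m+1)/(2L)-1}.$$

*Proof.* Take a flow with $m+1$ distinct tags and delete its $u$-th packet. Let $\iota_u:[m]\to[m+1]$ be the increasing map that skips $u$. The tags of a sample reveal which packets were selected, so the hypothesis implies

$$\sum_S\min\{\mu_m(S),\mu_{m+1}(\iota_uS)\}\ge\gamma\qquad\text{for all }u.\tag{4}$$

Represent each subset by its vector of gap sizes. The map $\iota_u$ adds 1 to the gap containing slot $u$. Form a graph on the at most $2N$ vectors from the two supports, joining vectors that differ by a unit vector. Give each vertex its probability as its weight $W$, so that the total weight is 2.

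Sum (4) over $u$. Long gaps contribute at most $\gamma(m+1)/2$, and a short gap counts its edge at most $L$ times. Hence

$$\frac{\gamma(m+1)}{2L}\le\sum_{\text{edges }\{s,s'\}}\min\{W(s),W(s')\}.\tag{5}$$

We bound the right side by the entropy argument for hypercube edge isoperimetry [18]. Let $V$ be a nonempty set of vertices of equal dimension that spans $e(V)$ edges, and let $X$ be uniform on $V$. Coordinate sums are $m+1$ or $m+2$. An axis-parallel line therefore meets $V$ in at most two points, and two such points are adjacent. With entropy in bits,

$$\log_2|V|=H(X)\ge\sum_iH(X_i\mid X_{-i})=\frac{2e(V)}{|V|}.$$

Summing over dimensions gives $e(V)\le\frac12|V|\log_2(2N)$ for every vertex set $V$. Apply this to $V_t=\{s:W(s)>t\}$ and integrate over $t>0$. The right side of (5) is then at most $\log_2(2N)$. □

For a uniform $d$-subset, a given slot lies in a gap of more than $L$ slots with probability at most $2e^{-\rho L/2}$. Take $\gamma=0.1$ and $L=20/\rho$. By Markov's inequality, CertTA's frozen subsets meet the gap condition with probability above 0.99. With fewer than $2^{d/400-1}$ of them, one insertion then moves some classifier's vote share by more than 0.9.

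### 5.3 Two Linear Barriers

The standard alternative runs one race on the whole law $\psi(x)$, with the fractional noise added afterwards. Lemma 1 and a union bound over all edits, in the manner of Newman [12], give any fixed additive accuracy with $O(n\log q)$ seeds. A better analysis of this sampler cannot improve that order.

**Proposition 1.** *There is $c_\rho>0$ such that, with $O(m^2)$ tags and $N\le c_\rho m\ln m$ seeds, the whole-flow race has, with probability $1-o(1)$, an insertion that changes every sample.*

*Proof.* Choose a prime $Q\in[m,2m]$. For each polynomial $P$ over $\mathbb F_Q$ of degree at most $d-2$, let $x_P$ have tags $(i,P(i))$ for $i\in[m]$. Let $a$ have a new tag.

Any sample of $x_Pa$ contains at least $d-1$ packets of $x_P$, and these determine $P$. The races for different $P$ thus use disjoint variables. All $N$ samples of $x_Pa$ contain $a$ with probability $(d/(m+1))^N$, independently for the $Q^{d-1}$ polynomials. For small $c_\rho$, the expected number of successes tends to infinity. No sample of $x_P$ contains $a$. □

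One could also try to approximate the ideal smoothed classifier on all flows and inherit its certificate. This too needs linearly many samples.

**Proposition 2.** *Suppose there are $2m$ tags and $N\le d/8$. For every implementation of $\psi$ there is a base classifier with the following property. With probability $1-o(1)$ over the seeds, some flow has a class of probability at least $2/3$ under $\psi$ that receives no frozen vote.*

*Proof.* Consider the $2^m$ flows with tags $(i,b_i)$, where $b\in\{0,1\}^m$. Let $f$ label each tag sequence independently, with class $B$ with probability $1/4$ and class $A$ otherwise. For each flow, the probability of $B$ under $\psi$ is an average of $\binom md$ independent bits. It is at most $1/3$ on all these flows, except with probability $2^m\exp(-\binom md/72)=o(1)$.

Fix the seeds and draw $M=\lceil2^{d/3}\rceil$ of the flows independently and uniformly. The tags of a sample of one flow all occur in another with probability $2^{-d}$. Hence the flows have disjoint sets of sampled tag sequences, except with probability $M^2N2^{-d}=o(1)$.

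Given disjointness, the flows independently receive a unanimous vote for $B$, each with probability at least $4^{-N}$. Since $M4^{-N}\ge2^{d/12}$, one of them does with probability $1-o(1)$. Averaging fixes a single $f$. □

## 6 Discussion and Related Work

**Locally Consistent Decomposition.** Cutting at hashed substrings is familiar from content-defined chunking [14]. The closest construction is that of Bhattacharya and Koucký [13], from which we take the idea that a stretch with no hash-triggered cut is compressible. Their decomposition succeeds with good probability on each fixed pair of nearby strings. Lemma 3 gives one list of polylogarithmically many decompositions, most of which succeed on any given edit. Restricting the dictionaries to simple words makes this possible, because success then depends only on a compressible context.

**What Is Certified.** The probability $\alpha$ concerns a single draw of the seeds. For the seeds that succeed, (3) has no error on any query. It certifies the frozen classifier, which by Proposition 2 can disagree with the ideal one on flows chosen after the seeds. It is linear in the vote margin and does not reproduce the logarithmic growth of CertTA's additive radius as $p_A\to1$.

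**Practical Deployment.** Our bounds are asymptotic in the flow length and grow polynomially with $1/\rho$ and with the noise scales, measured in bytes and clock ticks. At CertTA's experimental parameters they far exceed 1000 samples. The dictionaries are obtained non-constructively, and we give no efficient method for running a race on a long piece.

**The Remaining Gap.** For polynomially large alphabets, we do not close the gap between $\log n$ and $\log^3n$. Theorem 3 also uses independence of the seeds, so it does not rule out a constant number of jointly designed, content-dependent samples.

## 7 Conclusion

For quantized flows and fixed smoothing parameters, CertTA's distribution supports a deterministic multi-modal certificate with polylogarithmically many classifier calls. With independent seeds, logarithmically many calls are necessary. Frozen position-based selection needs exponentially many when packets can be pairwise distinguishable, although it produces the same distribution on every fixed flow.
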